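# NECESSARY AND SUFFICIENT DIMENSIONALITY RESTRICTIONS FOR ESTIMATION IN HELLINGER DISTANCE

Claude

*Autonomous unpublished manuscript*

Let $\Theta$ be a family of probability measures which is separable for the Hellinger distance $h$. Let $R_n$ be its minimax risk for the loss $h^2$ and $n$ independent identically distributed observations. Bounded metric dimension implies $R_n=O(1/n)$, but the converse is false.

We define a dimension by means of covers whose centers may be indexed by a few observations. If $D_n$ is the value given by Le Cam's equation for this dimension, then $1+\max_{m\le n}mR_m$ lies between two universal multiples of $D_n$. The same holds for a dimension defined by packings. No convexity, compactness or bound on likelihood ratios is assumed.

It follows that estimates for which $n^{1/2}h(T_n,P)$ stays bounded in probability at every $P\in\Theta$ exist if and only if $\Theta$ is a countable union of sets on which the new dimension is bounded.

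*Key words and phrases.* Hellinger distance, metric dimension, minimax risk, rate of convergence.

## 1. Introduction.

Let $\Theta$ be a nonempty family of probability measures on a space $(\mathscr X,\mathscr A)$, with the distance given by

$$h^2(P,Q)=\tfrac12\int(\sqrt{dP}-\sqrt{dQ})^2 .$$

Our only standing assumption is that $\Theta$ is separable for $h$. This is true of every dominated family on a countably generated σ-field. An estimate is a measurable map $T$ from $\mathscr X^n$ to $\Theta$. Put

$$R_n=\inf_T\sup_{P\in\Theta}\int h^2(T,P)\,dP^n,\qquad \Delta_n=1+\max_{m\le n}mR_m .$$

Tests begin to separate two measures when their distance reaches the order $n^{-1/2}$. Le Cam [12] studied when estimates can do as well. He showed that they cannot always do so, and that a restriction on the metric dimension of $\Theta$ is sufficient.

The restriction is not necessary, even for translation families. Take a nonincreasing density on $(0,\infty)$, with distribution function $F$. Two translates at distance $t$ satisfy $F(t)/2\le h^2\le F(t)$, so the smallest observation has risk at most $1/(n+1)$. Yet for $F(t)=2/\log(1/t)$, $0<t\le e^{-2}$, the metric dimension is unbounded at small scales.

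The purpose of this paper is to give a restriction which is both necessary and sufficient. In the example, the useful center is supplied by an observation. We shall therefore let each sequence of at most $k$ observations carry a finite, possibly empty, list of centers. For a ball of radius $r$, the list carried by $j$ observations must have expected size at most $e^kr^{2j}$. Ordinary covers correspond to $j=0$. The least $k$ which suffices is the dimension $d(r)$, defined precisely in Section 3.

Let $D_n$ be the least positive integer $k$ such that $d(r)\le k$ whenever $k/n\le r^2\le1$. Thus $\varepsilon^2=D_n/n$ solves, up to rounding, Le Cam's equation $n\varepsilon^2=\sup_{r\ge\varepsilon}d(r)$. The main result is that, for a universal constant $C$,

$$C^{-1}D_n\le\Delta_n\le CD_n. \tag{1}$$

In particular, $R_n=O(1/n)$ if and only if $d$ is bounded. More generally, (1) decides whether $R_n=O(\varepsilon_n^2)$ for any sequence such that $n\varepsilon_n^2\ge1$ is nondecreasing.

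Two limits of this statement should be noted. Because of the maximum in $\Delta_n$, it does not describe $R_n$ in ranges where the risk falls faster than $1/n$. Also, at $r=1$ the definition of $d$ only asks for a short list of guesses based on $k$ observations. The content of (1) is its uniformity as $r\to0$: a problem with $k/r^2$ observations is decided by a condition on $k$ of them.

Upper bounds by metric dimension were developed by Le Cam [12], [13] and Birgé [5], [6]. The converses of Birgé [5] and of Yang and Barron [16] rely on comparisons with the Kullback–Leibler divergence. Shrotriya and Neykov [15] obtain exact rates for convex classes under bounds on the densities. Families of infinite metric dimension can be treated by Vapnik–Chervonenkis conditions; see Baraud, Birgé and Sart [2] and Compton and Li [8]. Those conditions are sufficient, and the resulting bounds contain logarithmic factors.

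The closest antecedent of our definition is the sample compression of Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan [1], together with the list learning of [3]. The idea of naming a measure by a few observations and some bits is taken from there. Compression gives upper bounds with logarithmic losses, and Section 7 shows that bounded compression size does not imply the rate $n^{-1/2}$. The weight $r^{2j}$ removes the loss. The main task is to show that it can always be imposed. Lechner and Ben-David [14] proved that no single integer governs the sample sizes of all learnable families. Their theorem does not exclude a dimension which depends on the scale.

Section 2 contains preparatory lemmas. Section 3 defines the covers and gives the upper bound. Section 4 constructs covers from an arbitrary estimate, and proves (1) and its pointwise version. Section 5 gives an equivalent description by packings. Section 6 treats observations whose law lies outside $\Theta$, and Section 7 gives examples.

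The letter $C$ denotes universal constants, which may change from line to line.

## 2. Selecting among finitely many candidates.

The first lemma is a form of the tests of Le Cam and Birgé, with the selection rule of [6]. We include a proof.

**LEMMA 1.** *Given probability measures $c_1,\dots,c_N$, there is a choice $\hat c$ among them, based on $n$ observations, such that*

$$G^n\{h(\hat c,G)>4u\}\le Ne^{-nu^2}$$

*for every probability measure $G$ and every $u\ge\min_i h(c_i,G)$.*

**PROOF.** Let two candidates $c,c'$ have root densities $s,t$. Fix a version of $\psi=(s+2t)/(2s+t)$ with values in $[\frac12,2]$. Exchanging the candidates replaces $\psi$ by $1/\psi$. Say that $c'$ beats $c$ if $\prod\psi(X_i)>1$, and break ties by the order of enumeration.

Enlarge the dominating measure if necessary and write $s+\xi$ for the root density of $G$. Put $w=(t-s)/3$ and $v=s+w$. Then

$$(\psi-1)v=w,\qquad (s+\xi)^2=(\xi-w)^2+v(s+2\xi-w).$$

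Since $\psi-1\le1$,

$$\int(\psi-1)\,dG\le\|\xi-w\|^2+\langle w,s+2\xi-w\rangle=2h^2(G,c)-\tfrac13h^2(c,c').$$

Markov's inequality therefore gives

$$G^n\{c'\text{ beats }c\}\le e^{-nu^2}\quad\text{if } h(G,c)\le u\text{ and }h(c,c')>3u. \tag{2}$$

Let $\tau(c)$ be the largest distance from $c$ to a candidate which beats it, or zero if there is none. Let $\hat c$ minimize $\tau$. Of two different candidates one beats the other, so $h(\hat c,c)\le\tau(c)$ for every $c$. Apply (2) to the candidate nearest to $G$. ∎

A *ball* will mean a set $S=\{P\in\Theta:h(P,P_0)\le r\}$ with a specified center $P_0\in\Theta$ and radius $r\in(0,1]$.

Let $K$ be a positive integer. A *$K$-proposal* for the ball is a rule, possibly randomized, which uses at most $K/r^2$ observations and returns at most $e^K$ points of a fixed countable subset of $\Theta$. It *finds $P$ under $G$* if, for observations from $G$, it returns a point within $r/16$ of $P$ with probability at least $\frac18$.

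The next lemma is a successive refinement of the kind used in [13, Chapter 16].

**LEMMA 2.** *Suppose that a $K$-proposal is given for each ball with $r^2\ge K/n$. There is an estimate $T$ based on $n$ observations, randomized only if the proposals are, with the following property. Let $P\in\Theta$ and $\sigma\ge48h(G,P)$. Assume that the given proposals find $P$ under $G$ for all balls which contain $P$ and have radius at least $\sigma$. Then*

$$E_G\,h^2(T,P)\le C(\sigma^2+K/n).$$

**PROOF.** We may assume $n\ge2000K$, since $h\le1$. Let $N\ge1$ be the largest integer with $500K4^N\le n$. Put $r_\nu=2^{-\nu}$ and take any $c_0\in\Theta$.

For $\nu=0,\dots,N-1$, put $s=N-\nu$ and proceed as follows, always with fresh observations. Run the proposal for the ball of center $c_\nu$ and radius $r_\nu$ independently $18s$ times. Choose among all the points returned by Lemma 1, using $144(K+6s)4^\nu$ observations. Let $c_{\nu+1}$ be the chosen point if there is one and it lies within $2r_\nu$ of $c_\nu$. Otherwise let $c_{\nu+1}=c_\nu$.

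Take $T=c_N$. Only countably many centers can occur, so $T$ is measurable. The number of observations used is at most $1026K\sum_{s\ge1}s4^{N-s}\le n$.

Condition on the past, and suppose that $h(c_\nu,P)\le r_\nu$ and $r_\nu\ge\sigma$. Except with probability $(7/8)^{18s}\le e^{-2s}$, some proposed point lies within $r_\nu/16$ of $P$, hence within $r_\nu/12$ of $G$. Except with a further probability $18se^{-6s}\le e^{-2s}$, the chosen point is then within $r_\nu/3$ of $G$. In that case it is accepted and $h(c_{\nu+1},P)\le r_{\nu+1}$.

Whatever happens at later stages, $h(c_\nu,P)\le r_\nu$ implies $h(T,P)\le5r_\nu$. Consider the first failure among the stages with $r_\nu\ge\sigma$. This gives

$$E_G\,h^2(T,P)\le25(\sigma^2+4^{-N})+50\cdot4^{-N}\sum_{s\ge1}4^se^{-2s}.$$

The series converges and $4^{-N}\le2000K/n$. ∎

We shall also split a measure near $P_0$ into a small exceptional part and a part with bounded likelihood ratio. Fix $P_0$ and $r$. Put

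$$a=32r^2\ \text{ if } r\le\tfrac18,\qquad a=1\ \text{ if } r>\tfrac18 ,$$

so that $r^2\le a\le64r^2$.

Let $h(G,P_0)\le2r$, write $g,p_0$ for the densities, and let $E=\{g>4p_0\}$. On $E$ one has $g\le4(\sqrt g-\sqrt{p_0})^2$, so $G(E)\le a$. Let $\varphi$ equal one on $E$ and a constant in $[0,1]$ elsewhere, the constant being chosen so that $\int\varphi\,dG=a$. The probability measure

$$Q_G=a^{-1}\varphi\, G$$

will be called the *excess* of $G$. It depends on $P_0$ and $r$. For $r>\frac18$ it is $G$ itself.

**LEMMA 3.** *One has $r^2Q_G\le G\le4P_0+aQ_G$. If $r\le\frac18$, then $G=aQ_G+(1-a)A$, where the probability measure $A$ satisfies $A\ll P_0$ and*

$$\int(dA/dP_0)^2\,dP_0\le e^{200r^2}.$$

**PROOF.** The first assertion follows from the definition. Off $E$ one has $(g-p_0)^2\le9p_0(\sqrt g-\sqrt{p_0})^2$. Hence

$$\int_{E^c}\frac{g^2}{p_0}=\int_{E^c}\frac{(g-p_0)^2}{p_0}+1-2G(E)+P_0(E)\le1+72r^2 .$$

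The density of $A$ is at most $(1-a)^{-1}g1_{E^c}$. Since $a\le\frac12$, we have $(1-a)^{-2}\le e^{4a}=e^{128r^2}$. ∎

## 3. Covers indexed by the observations.

Fix $r\in(0,1]$ and an integer $k\ge1$. A *system of lists* assigns a finite set $L(y)$ to each sequence $y\in\mathscr X^j$, $0\le j\le k$. Lists may be empty. They are all drawn from one countable subset of $\Theta$, and the sets $\{y:c\in L(y)\}$ are measurable. Subsequences always include the empty one.

The system is *small for $G$* if

$$\int|L(y)|\,G^j(dy)\le e^kr^{2j},\qquad 0\le j\le k. \tag{3}$$

It *reaches $P$ from $Q$* if, for $Y_1,\dots,Y_k$ independent with law $Q$,

$$\Pr\{\text{some subsequence } y\text{ of }Y\text{ has a point of }L(y)\text{ within }r/64\text{ of }P\}\ge\tfrac12 . \tag{4}$$

**DEFINITION.** A *$k$-cover* of a ball $S$ of radius $r$ is a system of lists which, for every $P\in S$, is small for $P$ and reaches $P$ from some probability measure $Q\le r^{-2}P$. The dimension $d(r)$ is the least $k$ such that every ball of radius $r$ has a $k$-cover. It is infinite if there is no such $k$.

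One may think of $Q$ as $P$ conditioned on an event of probability $r^2$. An ordinary cover by at most $e^k$ balls of radius $r/64$ is a $k$-cover, with all centers attached to the empty sequence. Adding empty lists turns a $k$-cover into a $(k+1)$-cover.

As in the Introduction, let

$$D_n=\min\{k\ge1:\ d(r)\le k\text{ for all }r\in(0,1]\text{ with }r^2\ge k/n\}. \tag{5}$$

This sequence is nondecreasing, $D_n\le n+1$, and $\sup_nD_n=\sup_rd(r)$.

**LEMMA 4.** *A system of lists determines a $48k$-proposal. This proposal finds $P$ under $G$ whenever the system is small for $G$ and reaches $P$ from some $Q\le2r^{-2}G$.*

**PROOF.** Take $m=\lceil32k/r^2\rceil\le33k/r^2$ observations. Pool the lists of all their subsequences of length at most $k$. Return the pool if it has at most $e^{48k}$ points, and return nothing otherwise. By (3), the expected size of the pool is at most

$$e^k\sum_j\binom mj r^{2j}\le e^{k+mr^2}\le e^{34k}.$$

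Thus it is discarded with probability less than $\frac1{32}$.

Represent $G$ as a mixture in which $Q$ has weight $r^2/2$. The number of observations drawn from $Q$ is binomial with mean $\mu\ge16k$. By Chebyshev's inequality it is smaller than $k$ with probability at most $\mu/(\mu-k)^2<\frac18$. Apply (4) to the first $k$ of them. The probability of success is at least $\frac78\cdot\frac12-\frac1{32}>\frac18$. ∎

**PROPOSITION 1.** *For every $n$, $R_n\le CD_n/n$.*

**PROOF.** Use Lemma 4 with $k=D_n$, and Lemma 2 with $G=P$ and $\sigma=0$. ∎

## 4. Construction of a cover from an estimate.

The converse must extract, from an arbitrary estimate, short sequences of observations which identify the parameter. It must also show that such sequences are rare enough for (3).

We map the estimate into a Hilbert space and use Hoeffding's decomposition [11] under the center of the ball. Accuracy of the estimate forces a term of low order to be large at observations from the excess. Bessel's inequality limits how often such terms can be large. Counting large coefficients in this way is familiar from Goldreich and Levin [10]. The use of low order terms to find small influential configurations recalls Bourgain's appendix to [9].

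**THEOREM 1.** *Let $S\subset\Theta$, let $P_0$ be a probability measure and let $0<r\le1$. Let $T$ be an estimate based on $n$ observations, and let $k\ge10^4(1+nr^2)$ be an integer. There is a system of lists of points of $S$ such that, for every probability measure $G$ with $h(G,P_0)\le2r$:*

(i) *the system is small for $G$;*

(ii) *it reaches from $Q_G$ every $P\in S$ for which $G^n\{h(T,P)\le r/256\}\ge\frac34$.*

**PROOF.** Put $\delta=r/256$. Let $s_1,s_2,\dots$ be dense in $S$.

Suppose first that $r>\frac18$. Then $Q_G=G$ and $k\ge5n$. For $y$ of length $n$, let $L(y)$ consist of the first $s_i$ within $2\delta$ of $T(y)$, if there is one. Leave all other lists empty. Then (ii) holds, and (i) follows from $e^kr^{2n}\ge(e^5/64)^n\ge1$.

Now let $r\le\frac18$. By adjoining unused observations we may assume $nr^2\ge1$, while retaining $k\ge10^4nr^2$. Put

$$\ell=640nr^2,\qquad\beta=2^{-\ell}.$$

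Let $M$ be the least integer such that $b=(1-\delta^2)^M\le\beta$. Then $\beta/2\le b\le\beta$.

*Step 1. The expansion.* Let $\lambda$ be a probability measure dominating $\Theta$; one exists by separability. For $P\in\Theta$ put $\Phi(P)=(dP^M/d\lambda^M)^{1/2}$. This is a continuous map into the unit sphere of $L_2(\lambda^M)$, with separable range, and

$$\langle\Phi(P),\Phi(P')\rangle=[1-h^2(P,P')]^M\ge0 . \tag{6}$$

Let $F(x_1,\dots,x_n)$ be the average of $\Phi(T)$ over all permutations of the observations. It is symmetric and $\|F\|\le1$.

Write $\epsilon_x$ for the unit mass at $x$. For $y\in\mathscr X^j$, $j\le n$, define

$$f(y)=\int F\;d\big[(\epsilon_{y_1}-P_0)\times\cdots\times(\epsilon_{y_j}-P_0)\times P_0^{n-j}\big].$$

These functions are symmetric and satisfy $\|f(y)\|\le2^j$. They are defined everywhere, so they can be integrated against measures singular to $P_0$. Writing $\epsilon_{y_i}=(\epsilon_{y_i}-P_0)+P_0$ and expanding, we get

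$$\int F(y,x)\,P_0^{n-j}(dx)=\sum_{z\subset y}f(z), \tag{7}$$

where the sum is over the $2^j$ subsequences of $y$.

*Step 2. The lists.* Put $\gamma=\beta^2b$. Let $y$ have length at most $\min(\ell,n)$. Examine $s_1,s_2,\dots$ in turn. Admit $s_i$ to $L(y)$ if

$$\langle f(y),\Phi(s_i)\rangle>\gamma$$

and $s_i$ is more than $3\delta$ from every point already admitted. Longer sequences receive empty lists. The required measurability follows by induction on $i$.

By (6), the images of two admitted points have inner product at most $(1-9\delta^2)^M\le b^9$. For any $N$ admitted points, the Cauchy–Schwarz inequality applied to the sum of their images gives

$$N^2\gamma^2\le\|f(y)\|^2(N+N^2b^9).$$

Also $\|f(y)\|^2b^9\le\beta^{-2}\beta^7b^2\le\gamma^2/2$. Therefore the list is finite and

$$|L(y)|\le2\gamma^{-2}\|f(y)\|^2\le2^{6\ell+3}\|f(y)\|^2 . \tag{8}$$

*Step 3. Proof of* (i). Let $0\le i\le j\le\min(\ell,n)$ and fix any $z\in\mathscr X^i$. Integrate the first $i$ variables of $F$ against $\prod_u(\epsilon_{z_u}-P_0)$. The result $F_z$ is a symmetric function of $n-i$ variables, with $\|F_z\|\le2^i$. As in (7),

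$$F_z(x)=\sum_{v\subset x}f(z,v).$$

Each term integrates to zero under $P_0$ in every one of the variables of $v$. The terms are therefore orthogonal under $P_0^{n-i}$. Keeping those of length $j-i$, we obtain

$$\binom{n-i}{j-i}\int\|f(z,v)\|^2\,P_0^{j-i}(dv)\le4^i .$$

For $i<j$ the binomial coefficient is at least $[(n-i)/(j-i)]^{j-i}$, hence at least $(n/j)^{j-i}$. Since $j/n\le640r^2$, it follows for all $i\le j$ and every $z$ that

$$\int\|f(z,v)\|^2\,P_0^{j-i}(dv)\le4^i(640r^2)^{j-i}. \tag{9}$$

By Lemma 3, $G\le4P_0+32r^2Q_G$. Expand the $j$-fold product of this inequality. In each term, fix the variables integrated against $Q_G$ and apply (9) to the others. This gives

$$\int\|f\|^2\,dG^j\le\sum_{i=0}^j\binom ji(128r^2)^i(2560r^2)^{j-i}=(2688r^2)^j\le2^{12\ell}r^{2j}.$$

Together with (8),

$$\int|L|\,dG^j\le2^{18\ell+3}r^{2j}\le e^{13\ell}r^{2j}\le e^kr^{2j}.$$

*Step 4. Proof of* (ii). Let $w(x)$ be the proportion of permutations of $x\in\mathscr X^n$ for which $h(T,P)\le\delta$. Then $w$ is symmetric and $\int w\,dG^n\ge\frac34$. By (6),

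$$\langle F(x),\Phi(P)\rangle\ge b\,w(x). \tag{10}$$

Write $G=aQ_G+(1-a)A$ as in Lemma 3. Among $n$ observations, the number drawn from $Q_G$ has mean $\ell/20$. It exceeds $\ell$ with probability at most $\frac1{20}$. Hence for some $j\le\min(\ell,n)$,

$$\int w\;d(Q_G^j\times A^{n-j})\ge0.7 .$$

Since $w\le1$, the set of $y\in\mathscr X^j$ such that $\int w(y,x)A^{n-j}(dx)\ge0.4$ has $Q_G^j$ probability at least $\frac12$.

Fix such a $y$. The Cauchy–Schwarz inequality, Lemma 3 and $w^2\le w$ give

$$\int w(y,x)\,P_0^{n-j}(dx)\ge0.16\,e^{-200nr^2}>\beta .$$

By (7) and (10),

$$\sum_{z\subset y}\langle f(z),\Phi(P)\rangle>\beta b .$$

There are at most $1/\beta$ terms, so one of them exceeds $\gamma$. For the corresponding $z$, continuity of $\Phi$ provides an $s_i$ within $\delta$ of $P$ such that $\langle f(z),\Phi(s_i)\rangle>\gamma$. Either $s_i$ was admitted to $L(z)$, or it lies within $3\delta$ of a point which was. Thus $L(z)$ has a point within $4\delta=r/64$ of $P$. Taking $y=(Y_1,\dots,Y_j)$ proves (4). ∎

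**THEOREM 2.** *There is a universal constant $C$ such that, for every Hellinger separable family $\Theta$ and every $n$,*

$$C^{-1}D_n\le1+\max_{m\le n}mR_m\le CD_n .$$

*In particular, $1+\sup_n nR_n$ and $\sup_r d(r)$ agree up to universal factors, and one is finite if and only if the other is.*

**PROOF.** The upper bound follows from Proposition 1 and the monotonicity of $D_n$.

For the lower bound put $\Delta=\Delta_n$ and $k=\lceil10^4(2+2^{18}\Delta)\rceil$. Consider a ball with $r^2\ge k/n$ and let $m=\lceil2^{18}\Delta/r^2\rceil$. Then $m\le n$, so

$$R_m<\Delta/m\le2^{-18}r^2.$$

By Markov's inequality, some estimate based on $m$ observations is within $r/256$ of $P$ with probability at least $\frac34$, for every $P\in\Theta$. Also $k\ge10^4(1+mr^2)$. Theorem 1, with $G=P$ ranging over the ball, gives a $k$-cover, because $Q_P\le r^{-2}P$. Hence $D_n\le k\le C\Delta_n$. ∎

The convergence considered in [12] is convergence in probability at a fixed parameter point. It too can be characterized. For $\Theta'\subset\Theta$, write $D_n(\Theta')$ for the number (5) computed in the family $\Theta'$.

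**THEOREM 3.** *Let $\Theta$ be Hellinger separable. Let $\varepsilon_n>0$ be such that $n\varepsilon_n^2\ge1$ is nondecreasing. The following are equivalent.*

(i) *There are estimates $T_n$ such that $h(T_n,P)/\varepsilon_n$ is bounded in $P^n$ probability for every $P\in\Theta$.*

(ii) *$\Theta$ is a countable union of sets $\Theta_i$, each satisfying $D_n(\Theta_i)=O(n\varepsilon_n^2)$.*

*For $\varepsilon_n=n^{-1/2}$, condition* (ii) *says that each $\Theta_i$ has bounded dimension $d$.*

**PROOF.** Assume (i). The sets

$$\Theta_i=\{P\in\Theta:\ P^m[h(T_m,P)\le i\varepsilon_m]\ge\tfrac34\text{ for all }m\}$$

cover $\Theta$. Fix $n$ and put $\Delta=i^2n\varepsilon_n^2$. Define $k$ and $m\le n$ from $\Delta$ as in the preceding proof. Then $i\varepsilon_m\le(\Delta/m)^{1/2}\le r/256$. Theorem 1, applied to $T_m$ and the balls of $\Theta_i$, gives $D_n(\Theta_i)\le Ci^2n\varepsilon_n^2$.

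Assume (ii), and renumber the sets so that each occurs infinitely often. For $n\ge2$ and $i\le n$, let $c_i$ be the estimate of Proposition 1 for $\Theta_i$, computed from the first $\lfloor n/2\rfloor$ observations. Whenever $h(c_i,c_j)>3\max(i,j)\varepsilon_n$, compare $c_i$ and $c_j$ on the remaining observations by the test of Lemma 1. Let $T_n$ be the unbeaten candidate of least index, or $c_1$ if there is none.

Fix $P$ and a set of the family which contains it. There is a number $A$ such that $P^n\{h(c_i,P)>i\varepsilon_n\}\le A/i^2$ for every index $i$ of that set and all $n\ge\max(i,2)$. If $h(c_i,P)\le i\varepsilon_n$, then by (2) the conditional probability that $c_i$ is beaten is at most

$$\sum_{j\ge1}\exp\{-\tfrac12\max(i,j)^2\}.$$

If moreover $c_i$ is unbeaten, the selected candidate has index at most $i$ and was not compared with $c_i$. Hence $h(T_n,P)\le4i\varepsilon_n$. Both exceptional probabilities tend to zero as $i\to\infty$, uniformly in $n\ge i$. ∎

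## 5. An equivalent description by packings.

A cover certifies an upper bound. For lower bounds one would prefer to exhibit a finite configuration in $\Theta$, as in the use of Fano's inequality. We show that this can always be done.

Let $S$ be a ball of center $P_0$ and radius $r$. Let $\pi$ be a prior carried by finitely many points $P_t$ of $S$. Write $p_t$ for their densities and $Q_t$ for their excesses. Put $B_t=\{s:h(P_s,P_t)\le r/32\}$. For a finite sequence $y$, define a probability $\pi_y$ by

$$\pi_y(t)\ \propto\ \pi(t)\prod_i\,[p_0(y_i)+p_t(y_i)].$$

Draw $\theta$ from $\pi$, and then $Y_1,\dots,Y_k$ independently from $Q_\theta$.

**DEFINITION.** The prior $\pi$ is a *$k$-packing* if

$$\Pr\{\pi_y(B_\theta)<e^{-4k}\text{ for every subsequence }y\text{ of }Y\}\ge\tfrac34 .$$

Let $d'(r)$ be the least $k\ge1$ such that no ball of radius $r$ carries a $k$-packing, or infinity if there is no such $k$. Define $D_n'$ from $d'$ by (5).

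For the empty subsequence this is the usual requirement that small balls have small prior mass. The additional requirement is that their mass stay small after reweighting by at most $k$ observations from the excess. A $k$-packing is also a $k'$-packing for $k'\le k$.

**THEOREM 4.** *For every Hellinger separable family and every $n$, one has $C^{-1}D_n'\le\Delta_n\le CD_n'$.*

**PROOF.** For the first inequality take $k\le C\Delta_n$, a ball with $r^2\ge k/n$, and the lists used in the proof of Theorem 2. Suppose that $\pi$ is a $k$-packing of this ball. The lists reach each $P_t$ from $Q_t$. Thus, with probability at least $\frac14$, there are a subsequence $y$ and a point $c\in L(y)$ such that

$$h(c,P_\theta)\le r/64,\qquad \pi_y\{t:h(c,P_t)\le r/64\}<e^{-4k}. \tag{11}$$

Put $G_t=(P_0+P_t)/2$. Then $h(G_t,P_0)\le r$, so the lists are small for $G_t$. Also $Q_t\le2r^{-2}G_t$, and $\pi_y$ is the posterior distribution for the family $\{G_t\}$. For a specified subsequence of length $j$, the probability that (11) holds for some $c\in L(y)$ is therefore at most

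$$(2r^{-2})^je^{-4k}\sum_t\pi(t)\int|L|\,dG_t^j\le2^je^{-3k}.$$

Summing over subsequences gives $(3e^{-3})^k<\frac14$, a contradiction. Hence $D_n'\le k$.

For the second inequality let $k=D_n'$. Take a ball with $r^2\ge k/n$ and any finitely supported prior $\pi$ on it. Write $q_t$ for the density of $Q_t$. A density evaluated at a sequence will mean the product over its terms. Define

$$\bar p(z)=\sum_t\pi(t)p_t(z),\qquad W(z,B)=\frac{a^{|z|}\sum_{t\in B}\pi(t)q_t(z)}{\bar p(z)},$$

with $W=0$ where $\bar p=0$.

In the numerator of $\pi_y(B)$, use $p_0+p_t\le5p_0+aq_t$ and expand the product. For each $z\subset y$ the denominator is at least $p_0(y\setminus z)\bar p(z)$. Therefore, almost surely,

$$\pi_y(B)\le\sum_{z\subset y}5^{|y|-|z|}W(z,B)\le6^k\max_{z\subset y}W(z,B).$$

Since $\pi$ is not a $k$-packing, with probability at least $\frac14$ some subsequence $z$ of $Y$ has $W(z,B_\theta)\ge e^{-6k}$.

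Among the $P_t$ with $W(z,B_t)\ge e^{-6k}$, select in a fixed order a maximal set $L(z)$ with mutual distances greater than $r/16$. With probability at least $\frac14$, one of these lists then has a point within $r/16$ of $P_\theta$. The sets $B_t$ of the selected points are disjoint, so $|L(z)|$ is at most $e^{6k}$ times the total mass of $W(z,\cdot)$. Hence

$$\sum_t\pi(t)\int|L|\,dP_t^j\le e^{6k}a^j\le e^{11k}r^{2j}.$$

Form the proposal of Lemma 4 from these lists, and average the computation made there over $\pi$. The pool has expected size at most $e^{44k}$. The average probability of success is at least $\frac78\cdot\frac14-e^{-4}>\frac3{16}$.

Now let $\Theta_0$ be a finite subset of $\Theta$. The preceding argument applies to every prior on a ball of $\Theta_0$ with $r^2\ge k/n$, and it proposes only points of $\Theta_0$. By the minimax theorem for finitely many parameter points, a finite mixture of such proposals succeeds with probability at least $\frac18$ at every point of the ball. Lemma 2, applied to $\Theta_0$, gives a randomized estimate with risk at most $Ck/n$ on $\Theta_0$.

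It remains to pass to $\Theta$. Let $\lambda$ be a dominating probability measure. Let $\mathscr H$ be the separable closed subspace of $L_2(\lambda)$ spanned by the root densities. The measurable maps $U$ from $\mathscr X^n$ to the unit ball of $\mathscr H$ form a weakly compact subset of $L_2(\lambda^n;\mathscr H)$. For each $P\in\Theta$, with density $p$, those which satisfy

$$\tfrac12\int\|U-\sqrt p\|^2\,dP^n\le Ck/n$$

form a convex subset. It is norm closed by bounded convergence, and hence weakly closed. Finitely many of these subsets always have a common point: average the root density of the preceding estimate over its randomization. Hence some $U$ belongs to all of them.

Let $T$ be the first point of a fixed dense sequence in $\Theta$ whose root density is nearest to $U$ up to an error $n^{-1/2}$. Then $\sqrt2\,h(T,P)\le2\|U-\sqrt p\|+n^{-1/2}$. Thus $R_n\le CD_n'/n$. Since $D_n'$ is nondecreasing, the result follows. ∎

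## 6. An application to observations from outside the family.

The covers of Theorem 1 are small for every measure near the ball, whether or not it belongs to $\Theta$. This has a consequence whose statement involves no dimension.

**THEOREM 5.** *For every Hellinger separable family and every $n$ there is an estimate $T$ such that*

$$E_G\,h^2(T,P)\le C\,[h^2(G,P)+\Delta_n/n]$$

*for every $P\in\Theta$ and every probability measure $G\ge P/2$.*

**PROOF.** Use the lists of the proof of Theorem 2, and put $\sigma=48h(G,P)$. If a ball contains $P$ and has radius $r\ge\sigma$, then $G$ is within $2r$ of its center. Its lists are therefore small for $G$. They reach $P$ from $Q_P\le r^{-2}P\le2r^{-2}G$. Apply Lemmas 4 and 2. ∎

For instance, let $G=(1-\alpha)P+\alpha H$, where $\alpha\le\frac12$ is unknown and $H$ is arbitrary. The risk is then at most $C(\alpha+\Delta_n/n)$. Chen, Gao and Ren [7] treat such contamination under entropy conditions. Ben-David, Bie, Kamath and Lechner [4] show that it never destroys uniform consistency. Theorem 5 shows that it also preserves the bound $\Delta_n/n$, up to a constant and the term $\alpha$.

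It is also shown in [4] that removal of mass can destroy robust estimation, so the restriction on $G$ cannot simply be omitted. The families which tolerate all departures can be described as follows.

Let $0<\eta\le\frac1{48}$. Call a $k$-cover of $S$ *$\eta$-stable* if, whenever $P\in S$ and $h(G,P)\le\eta r$, it is small for $G$ and reaches $P$ from some $Q\le r^{-2}G$. Define $D_n^\eta$ by (5), using only $\eta$-stable covers.

**PROPOSITION 2.** *There is an estimate based on $n$ observations such that, for all probability measures $G$ and all $P\in\Theta$,*

$$E_G\,h^2(T,P)\le C\,[\eta^{-2}h^2(G,P)+D_n^\eta/n].$$

*Conversely, let $A,\Delta\ge1$. Suppose that for each $m\le n$ some estimate based on $m$ observations satisfies $E_G\,h^2(T_m,P)\le Ah^2(G,P)+\Delta/m$ for all $G$ and all $P\in\Theta$. Then $D_n^\eta\le C\Delta$ for $\eta=2^{-10}A^{-1/2}$.*

**PROOF.** The first assertion follows from Lemmas 4 and 2 with $\sigma=h(G,P)/\eta$.

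For the second, let $r^2\ge2^{19}\Delta/n$ and $m=\lceil2^{19}\Delta/r^2\rceil\le n$. If $h(G,P)\le\eta r$, then $E_G\,h^2(T_m,P)\le2^{-18}r^2$. Markov's inequality and Theorem 1 give $\eta$-stable covers with $k=\lceil10^4(2+2^{19}\Delta)\rceil$. ∎

## 7. Relation to the metric dimension.

When likelihood ratios to the centers of the balls are bounded, indexing by observations brings nothing new. Theorem 2 then reduces to a statement about ordinary covers, by the following bound.

**PROPOSITION 3.** *Let a ball $S$ of center $P_0$ and radius $r$ have a $k$-cover. Suppose that $P_1,\dots,P_N\in S$ are more than $r/32$ apart and satisfy $P_i\le\Lambda P_0$. Then*

$$N\le2e^k(1+\Lambda)^k .$$

**PROOF.** The measure $Q$ associated with $P_i$ is at most $\Lambda r^{-2}P_0$. By (4),

$$\tfrac12\le\sum_j\binom kj\Lambda^jr^{-2j}\,P_0^j\{L(y)\text{ has a point within }r/64\text{ of }P_i\}.$$

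A listed point can serve at most one index $i$. Sum over $i$ and use (3) for $P_0$. ∎

We end with three examples which explain the form of the definition.

**EXAMPLE 1.** *No property of the metric space $(\Theta,h)$ is equivalent to $R_n=O(1/n)$.* As in [12], take Lebesgue measure on $[0,1]$, together with the measures whose densities are twice the $i$th binary digit, $i\ge1$. Proposition 3 gives $d(1)=\infty$.

This family is isometric to the one formed by $\epsilon_0$ and the measures $P_i=(\epsilon_0+\epsilon_i)/2$, $i\ge1$. In the latter, a ball with more than one point has $r^2\ge1-2^{-1/2}$. The lists $L(\emptyset)=\{\epsilon_0\}$ and $L(i)=\{P_i\}$ form a $1$-cover of it, with $Q=P$. Thus $d\equiv1$ for the second family.

**EXAMPLE 2.** *The weight $r^{2j}$ in* (3) *cannot be omitted.* Let $U$ be uniform on $\{1,\dots,N\}$ and let $P_i=(NU+\epsilon_i)/(N+1)$. These measures lie within $r=N^{-1/2}$ of $U$, and $\epsilon_i\le r^{-2}P_i$. The lists $L(\emptyset)=\{U\}$ and $L(i)=\{P_i\}$ have one point each, and they reach $P_i$ from $\epsilon_i$. So a single observation names the parameter.

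However, $P_i\le2U$ and $h^2(P_i,P_j)=(\sqrt2-1)^2/(N+1)$ for $i\ne j$. Proposition 3 gives $N\le2(3e)^{d(r)}$. Take the union of these families over $N$, on disjoint sample spaces. By Theorem 2, $nR_n$ is unbounded for the union.

**EXAMPLE 3.** *No fixed bound can be placed on the length of the indexing sequences.* Fix $s\ge1$. For each prime $q\ge8s^2$, take the uniform measures on the graphs of the polynomials of degree less than $s$ over the field with $q$ elements. Use disjoint sample spaces for different $q$. Distinct members have $h^2\ge\frac78$. With probability greater than $\frac12$, a sample of size $s$ has distinct abscissas and determines the polynomial. Thus $d(r)\le s$ for all $r$.

Suppose that a $k$-cover at $r=1$ has nonempty lists only for sequences shorter than $s$. At this scale necessarily $Q=P$. Fix $q$ and draw the polynomial uniformly. Given fewer than $s$ observations, it is uniform over at least $q$ possibilities. Averaging (3) and (4) gives $\frac12\le(2e)^k/q$, which is false for large $q$.

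If $s$ is also allowed to vary, the same argument gives $d(1)=\infty$, and by Theorem 1 no uniformly consistent estimates exist. Nevertheless one observation tests any member against all the others, with sum of error probabilities at most $\frac18$: accept when the observation lies on its graph. Thus even uniformly good tests of each point against its whole complement cannot take the place of the dimensionality restriction.
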